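# Every Attainable Coverage Guarantee, up to Logarithms: An Algorithm for Online Group-wise Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online conformal prediction with $m$ overlapping groups and an adaptive adversary. Lyu and Cheung bound the cumulative coverage error of every group by $O(\min\{\sqrt{Tm},2^m\})$, and they ask whether the structure of the groups can be exploited. We answer this for every family of groups, and we allow each group its own error tolerance. We show that one static quantity, the cost of the cheapest *comb*, decides up to logarithmic factors which vectors of tolerances can be maintained for $T$ rounds. Our algorithm, Anchored-GCACI, needs no advance knowledge of how the groups overlap. Given any tolerances that some algorithm can maintain, it maintains them within a cubed logarithm. With equal tolerances, its guarantee implies the bound of Lyu and Cheung up to an absolute constant. For hierarchical groups we obtain the whole trade-off in closed form. For example, marginal error $r_0$ and error $r_1$ in each cell of a large partition can be maintained for $\tilde\Theta(r_0r_1\min\{r_0,r_1\})$ rounds.

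## 1. Introduction

A conformal predictor reports a set of labels that should contain the true label a fraction $1-\delta$ of the time. Group-wise coverage asks for this frequency within each of $m$ subpopulations, which may overlap. Let $\mathcal T(i)$ be the set of rounds, among the first $T$, whose feature lies in group $i$. For their algorithm Normalized-GCACI with learning rate $\eta$, Lyu & Cheung (2026, Theorem 3.1) state the guarantee

$$\left|\frac1{|\mathcal T(i)|}\sum_{t\in\mathcal T(i)}\mathbf 1(Y_t\in\mathcal C_t(q_t))-(1-\delta)\right|\le\frac{\min\{\sqrt{T\eta m},\,2^{m-1}(1+\eta)\}}{\eta\,|\mathcal T(i)|}.\tag{1}$$

This bound ignores how the groups intersect, so a hierarchy of regions is treated like $m$ unrelated attributes. It also gives every group the same numerator, although a user may care much more about some groups than others.

We therefore ask for which vectors $(r_1,\dots,r_m)$ the right side of (1) can be replaced by $r_i/|\mathcal T(i)|$. We answer this up to logarithmic factors, for every family of groups, horizon and miscoverage level.

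### 1.1. Main Contributions

**Algorithm Design.** Anchored-GCACI takes a vector of relative tolerances. It attains the best feasible multiple of that vector up to a factor $O(\log^3(2m\max_i r_i))$ (Theorem 3.1). It also implies (1) up to an absolute constant (Corollary 3.3), and it has a quantile-loss guarantee that controls the quality of its thresholds (Proposition 3.4).

**A Matching Lower Bound.** We describe a finite configuration, called a comb, from which an adversary can force a violation against any algorithm (Theorem 3.2). Combs are essentially the only obstruction: whenever our algorithm has to enlarge its error budget, its state yields one.

**Explicit Trade-offs.** We solve hierarchies of any fixed depth with a separate tolerance for each level. For arbitrary groups, we find the worst-case price of giving priority to marginal coverage (Section 4).

Appendix A discusses limitations and open questions.

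### 1.2. Related Works

Adaptive conformal inference (ACI) has bounded cumulative error for one group (Gibbs & Candès, 2021). Online group-wise guarantees begin with Gupta et al. (2021) and Bastani et al. (2022). Ramalingam et al. (2025) and Angelopoulos et al. (2025) extend ACI to overlapping groups, and Lyu & Cheung (2026) normalize that extension. We compare with (1) as stated and do not use it in any proof.

The recent POGO algorithm has cumulative error $O(\log(mT)+\sqrt{\delta(1-\delta)|\mathcal T(i)|\log(mT)})$ (Bharti et al., 2026). This adapts to rare groups, but its worst case is of order $\sqrt T$ in every group. One can also run a separate predictor for each combination of memberships, as Collina et al. (2026) do for multicalibration. The error of a group then grows with the number of combinations inside it. Section 4 gives tolerances that are polynomially beyond both guarantees.

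Coverage errors form a balancing game in the sense of Spencer (1977), from whom we take the hyperbolic cosine potential. Bárány (1979) analyzed the infinite-horizon game through zonotopes, and both our algorithm and our adversary build on that idea. The cube-root rate for equal tolerances on a partition is familiar from carpooling (Ajtai et al., 1998). Closest to our lower bound, Wengiel (2026) uses a linear width certificate with mixed-radix coefficients for sparse vectors and a common tolerance. Combs add a second, quadratic ingredient, which unequal tolerances require.

We also use iterative reweighting (Welzl, 1988), random isolation (Valiant & Vazirani, 1986), Cauchy projections (Indyk, 2006), and the energy method for projections (see Falconer, 2017).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $v=\delta(1-\delta)$. The letter $C$ denotes an absolute constant. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

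## 2. Model

We use the model of Lyu & Cheung (2026). The groups are $G(1),\dots,G(m)\subseteq\mathcal X$, with $G(1)=\mathcal X$. Round $t\in[T]$ proceeds as follows.

1. The adversary, knowing all earlier rounds and thresholds, chooses a feature $X_t$ and a score $S_t\in[0,1]$.
2. The learner sees the *pattern* $g_t=(\mathbf 1\{X_t\in G(i)\})_{i\in[m]}$ and chooses a threshold $q_t\in\mathbb R$.
3. The score is revealed. The label is covered, that is, $Y_t\in\mathcal C_t(q_t)$, exactly when $q_t\ge S_t$.

Define

$$e_t=(1-\delta)-\mathbf 1\{q_t\ge S_t\},\qquad D_t=\sum_{t'\le t}e_{t'}g_{t'}.$$

The left side of (1) equals $|D_T(i)|/|\mathcal T(i)|$. A tolerance vector $r$ is **attainable** if some algorithm ensures $|D_t(i)|\le r_i$ for all $i\in[m]$ and $t\le T$, against every adversary. That algorithm may be tailored to the groups and may use unlimited computation.

Let $\mathcal P\subseteq\{0,1\}^m$ be the set of patterns of points of $\mathcal X$, and let $N=|\mathcal P|\le2^{m-1}$. For $A\subseteq\mathcal P$, write $A_j=\{a\in A:a_j=1\}$.

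**Definition 2.1.** A *comb* is a triple $(A,J,u)$, with $A\subseteq\mathcal P$, $J\subseteq[m]$ and $u\in\mathbb R^m$, such that:

- each $a\in A$ belongs to exactly one of the *blocks* $A_j$, $j\in J$;
- $|\langle u,a-a'\rangle|\ge1$ for distinct $a,a'$ in the same block.

For a vector $r$ of positive integers, the comb *overloads* $r$ if $|A_i|\ge16r_i$ for some $i\in[m]$. Its cost is

$$\mathrm{cost}_r(A,J,u)=\sum_{j\in J}r_j^2+\sum_{j\in[m]}r_j|u_j|.$$

Let $\tau(r)$ be the least cost of a comb that overloads $r$, with $\tau(r)=\infty$ if there is none.

We will show that $\tau(r)/v$ is the length of time for which $r$ can be maintained, up to logarithmic factors in the tolerances.

## 3. Algorithm: Anchored-GCACI

The user supplies tolerances $r_i\in\{1,2,4,\dots\}$. Rounding to this form loses at most a factor of two. Let $h$ be the number of distinct values among the $r_i$, and put $L=\lceil\log_2(2m\max_ir_i)\rceil$. Thus $h\le L$.

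The algorithm keeps a dictionary $\mathcal D$ of patterns, each with a private ACI threshold. Some dictionary patterns also serve as *anchors*. When a pattern outside the dictionary arrives, its error is charged to nearby anchors, and the groups carry only the difference. A pattern that cannot be handled cheaply in this way becomes an anchor itself.

Time is divided into phases with scales $s=1,2,4,\dots$. In phase $s$, group $j$ may contain up to $K_j=sr_j$ anchors. Write $K_{\max}=\max_jK_j$ and $B=4/\eta$. The state of a phase consists of an anchor set $A$, an error vector $x\in\mathbb R^m$, and weights $\mu\in[1,\infty)^m$. For $z\in\mathbb R^A$ and $\nu\in[1,\infty)^m$, put $y=x-\sum_{a\in A}z_aa$ and

$$\Phi(x,z,\nu)=\frac12\sum_{j=1}^m\left(\nu_j+\frac{\cosh^2(y_j/(BK_j))}{\nu_j}\right)+\frac1{K_{\max}}\sum_{a\in A}\left(\cosh\frac{z_a}B-1\right).\tag{2}$$

This function is convex and coercive in $(z,\nu)$.

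The weights define a distance, a mass for each value $K$ among the $K_j$, and an anchor density for each group:

$$d(a,a')=\sum_j\frac{\mu_j}{K_j}|a_j-a'_j|,\qquad M_K(g)=\sum_{j:\,K_j=K}\frac{\mu_jg_j}{K^2},\qquad H_j(g)=\sum_{a\in A_j}\frac1{d(g,a)}.$$

Let $\varepsilon$ be as in Algorithm 1. The *level* of a pattern $g\notin A$ is the smallest $K$ with $M_K(g)\ge\varepsilon$, if there is one. We call $g$ **expensive** if it has a level $K$, and $H_j(g)<1/\varepsilon$ for every $j$ with $g_j=1$ and $K_j=K$.

---

**Algorithm 1** Anchored-GCACI

**Input:** $\delta\in(0,1)$, horizon $T$, learning rate $\eta\in(0,1]$, tolerances $r$.

**Constants:** $\kappa=m/(2vT)$, $\ \varepsilon=\kappa B/(8h)$, $\ b=1-\delta+3(1-2\delta)/B$.

**Initialize:** Set $\mathcal D=\emptyset$ and start phase $s=1$. Every phase starts with $A=\emptyset$, $x=0$ and $\mu=(1,\dots,1)$. The dictionary is never reset. A pattern $g$ enters it with threshold $q^g=1-\delta$.

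**for** $t=1,\dots,T$ **do**

1. Receive $g=g_t$. If $g\notin\mathcal D$ and $|\mathcal D|<sL$, add $g$ to $\mathcal D$.
2. If $g\notin\mathcal D$, replace $(z,\mu)$ by a minimizer of $\Phi(x,z,\nu)$ over $z\in\mathbb R^A$ and $\nu\ge\mu$. If $g$ is then expensive, add it to both $A$ and $\mathcal D$.
3. *Private round.* If $g\in\mathcal D$, play $q_t=q^g$, observe $S_t$, and set $q^g\leftarrow q^g+\eta e_t$.
4. *Shared round.* Otherwise play
$$q_t=b+\frac{\langle\theta,g\rangle}\kappa,\qquad\theta_j=\frac{\cosh(y_j/(BK_j))\,\sinh(y_j/(BK_j))}{BK_j\mu_j},$$
observe $S_t$, and set $x\leftarrow x+e_tg$.
5. If $|A_j|=K_j$ for some $j$, the phase is *completed*. Start phase $2s$.

**end for**

---

Let $c^*$ be the smallest positive integer with $\tau(c^*r)>vT/257$. It exists because $\tau(cr)=\infty$ when $16c>N$. The algorithm does not know $c^*$.

**Theorem 3.1.** *Against every adversary, Algorithm 1 satisfies $|D_t(i)|\le ChL^2c^*r_i/\eta$ for all $i\in[m]$ and $t\le T$. In particular,*

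$$\left|\frac1{|\mathcal T(i)|}\sum_{t\in\mathcal T(i)}\mathbf 1(Y_t\in\mathcal C_t(q_t))-(1-\delta)\right|\le\frac{C\,hL^2\,c^*r_i}{\eta\,|\mathcal T(i)|}.$$

**Theorem 3.2.** *Let $\rho$ be a vector of positive integers with $\tau(\rho)\le vT/257$. There is an adversary that forces every algorithm, randomized or not, to have $|D_t(i)|>\rho_i$ for some $i\in[m]$ and $t\le T$.*

The proofs are in Appendices B and C. If $c^*>1$, Theorem 3.2 shows that $(c^*-1)r$ is unattainable. If $r$ is attainable, then $c^*=1$. Taking $\eta=1$ gives the following conclusion.

> For every family of groups, if any algorithm can maintain the tolerances $r$, then Algorithm 1 maintains $CL^3r$.

The loss does not depend on $\delta$. It depends on $T$ only through the tolerances supplied. For the criterion in (1), we take $r=(1,\dots,1)$. The error is then $O(\log^2(2m))$ times one plus the minimax error of the given family, at every horizon. The same choice also recovers both terms of (1).

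**Corollary 3.3.** *With $r=(1,\dots,1)$, Algorithm 1 satisfies*

$$|D_T(i)|\le\frac C\eta\min\left\{\sqrt{T\eta}\,\log(2m),\ N\right\}\qquad\text{for all } i\in[m].$$

Thus $\sqrt m$ is replaced by $\log(2m)$, and $2^{m-1}$ by the number of patterns.

Coverage alone can be achieved with uninformative sets. We therefore also bound the quantile loss $\ell(q,S)=\max\{(1-\delta)(S-q),\delta(q-S)\}$. Let $\bar q_t$ be $q_t$ clipped to $[0,1]$.

**Proposition 3.4.** *For every $w\in\mathbb R^m$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\ell(\bar q_t,S_t)-\sum_{t=1}^T\ell\big(1-\delta+\langle w,g_t\rangle,S_t\big)\le\frac{\eta T}2+\langle w,D_T\rangle.$$

Since $G(1)=\mathcal X$, the comparators include every threshold that is additive over groups. As for ACI with a constant learning rate, the average excess loss is $O(\eta)$ plus a coverage term.

## 4. Applications: Explicit Trade-offs

### 4.1. Hierarchical groups

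A *hierarchy of depth $k$* consists of partitions of $\mathcal X$ at depths $0,1,\dots,k$. The partition at depth $0$ is $\{\mathcal X\}$, and each later one refines its predecessor. All cells are groups. In this subsection, $r_i$ denotes the common tolerance of the cells at depth $i$. Define

$$\Gamma(r)=\min_{\substack{p\ge1\\0\le i_0<i_1<\dots<i_p\le k}}r_{i_0}\Big(\min\{r_{i_0},r_{i_1}\}\cdot r_{i_1}r_{i_2}\cdots r_{i_p}\Big)^{1/p}.$$

**Corollary 4.1.** *There is a constant $C_k$, depending only on $k$, with the following properties.*

1. *If $vT\le\Gamma(r)$, then on every hierarchy of depth $k$, Algorithm 1 maintains the tolerances $C_kL^2r/\eta$.*
2. *If $vT\ge C_k\Gamma(r)$, and every cell at depth less than $k$ has at least $C_k\max_ir_i$ children, then $r$ is unattainable.*

For a single partition, $\Gamma(r)=r_0r_1\min\{r_0,r_1\}$. At fixed $\delta$ and $\eta$, and with sufficiently many cells, each of the following pairs is optimal up to logarithms.

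| Cumulative marginal error | Cumulative error in every cell |
|---|---|
| $T^{1/2}$ | $T^{1/4}$ |
| $T^{1/3}$ | $T^{1/3}$ |
| $T^{1/4}$ | $T^{1/2}$ |

For depth $k$ and equal tolerances, the optimal cumulative error is $\tilde\Theta(T^{k/(2k+1)})$.

The partition also shows why combs need several blocks. A single overloading block must give $16r_0$ cells separated values of $u$, which costs $\Omega(r_0^2r_1)$. When $r_1\ll r_0$, the true answer $r_0r_1^2$ is much smaller. It comes from making each cell its own block.

### 4.2. Arbitrary groups with priority for marginal coverage

**Corollary 4.2.** *Give $G(1)$ tolerance $R$ and all other groups tolerance $R'\ge R$, where both are powers of two. Every family of groups has $\tau(r)\ge RR'$. If some $\log_2(16R)$ of the other groups occur in all combinations, then $\tau(r)\le17RR'$.*

Hence, for any groups and any $1\le R\le\sqrt{vT}$, cumulative marginal error $\tilde O(R)$ is compatible with cumulative error $\tilde O(vT/R)$ in all other groups. The product cannot be reduced in general. Both corollaries are proved in Appendix D.

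## A. Concluding Remarks

We characterized the attainable vectors of group-wise coverage errors, up to logarithmic factors, and gave one algorithm that achieves them. The results are theoretical. The constants are large, and we report no experiments. The algorithm solves up to one convex program per round, and the analysis assumes exact solutions. It also uses $T$. Restarting at powers of two removes this requirement from Theorem 3.1 at the price of a factor $O(\log T)$.

Our tolerances are fixed in advance, so POGO's bound can be smaller for a group that turns out to be rare. A characterization for tolerances that depend on the realized sizes $|\mathcal T(i)|$ remains open. So does the best power of $L$.

## B. Proof for Theorem 3.1

Within a phase, let $P=\min_{z,\,\nu\ge\mu}\Phi(x,z,\nu)$ and $W=\sum_j\mu_j$. The theorem follows from three lemmas, proved below.

**Lemma B.1.** *A shared round increases $P$ by at most*

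$$\kappa\big[e_t(\bar q_t-(1-\delta))+3v/B\big].$$

*No other step of a phase increases $P$. Throughout the phase, $m\le P\le2m$ and $W\le4m$.*

**Lemma B.2.** *If round $t$ belongs to phase $s$, then $|D_t(i)|\le62Lsr_i/\eta$ for all $i$.*

**Lemma B.3.** *If phase $s$ is completed, there are a comb $(A',J,u)$ and a group $i$ with*

$$|A'_i|\ge\frac{sr_i}{36hL},\qquad\mathrm{cost}_{sr}(A',J,u)\le416\,hL\,vT.$$

Suppose a phase $s\ge2^{17}hLc^*$ is completed. The comb of Lemma B.3 then overloads $c^*r$, and

$$\mathrm{cost}_{c^*r}\le\frac{c^*}s\,\mathrm{cost}_{sr}\le\frac{416}{2^{17}}\,vT<\frac{vT}{257}.$$

This contradicts the definition of $c^*$. Every phase therefore has $s\le2^{18}hLc^*$, and Lemma B.2 proves the theorem. ∎

### B.1. Proof for Lemma B.1

The minimization in Step 2 leaves $P$ unchanged. Adding an anchor cannot increase $P$, because the new coordinate of $z$ may be set to zero.

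Consider a shared round. Write $g=g_t$, $e=e_t$ and $\sigma=\langle\theta,g\rangle$. Optimality in $\nu$ and in $z$ gives

$$\cosh\frac{y_j}{BK_j}\le\mu_j,\qquad\frac{\sinh(z_a/B)}{BK_{\max}}=\langle\theta,a\rangle\quad(a\in A).\tag{3}$$

The first relation implies $|\theta_j|\le\mu_j/(BK_j)$. Also $g\notin A$ and all $\mu_j\ge1$. Hence, for each $a\in A$,

$$|\langle\theta,a\rangle|\le|\sigma|+d(g,a)/B,\qquad d(g,a)\ge1/K_{\max}.\tag{4}$$

**Step 1: approximating $g$ by anchors.** We find $p\in[0,1]^A$ with $\sum_ap_a\le1$ such that $w=g-\sum_ap_aa$ satisfies

$$\sum_j\frac{\mu_jw_j^2}{K_j^2}+\sum_ap_a^2\,d(g,a)\le4h\varepsilon.\tag{5}$$

If $g$ has no level, take $p=0$. The left side of (5) is then $\sum_KM_K(g)\le h\varepsilon$.

Otherwise, since $g$ is not expensive, there is a group $k$ such that $K_k$ is the level of $g$ and $H:=H_k(g)\ge1/\varepsilon$. Put $p_a=1/(H\,d(g,a))$ on $A_k$ and $p_a=0$ elsewhere. Then $\sum_ap_a=1$ and $\sum_ap_a^2d(g,a)=1/H\le\varepsilon$. We split the first sum in (5) into three parts.

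- *Indices with $K_j\ge K_k$.* Here we use $w_j^2\le|w_j|\le\sum_ap_a|g_j-a_j|$. These indices contribute at most $\sum_ap_ad(g,a)/K_k=|A_k|/(K_kH)\le\varepsilon$.
- *Indices with $K_j<K_k$ and $g_j=1$.* They contribute at most $\sum_{K<K_k}M_K(g)\le(h-1)\varepsilon$, by the definition of the level.
- *Indices with $K_j<K_k$ and $g_j=0$.* Cauchy–Schwarz and $|A_j|\le K_j$ give $w_j^2\le K_j\sum_ap_a^2a_j$. These indices contribute at most $\sum_ap_a^2d(g,a)\le\varepsilon$.

The total is at most $(h+2)\varepsilon$, which proves (5).

**Step 2: Taylor expansion.** The new value of $P$ is at most $\Phi(x+eg,z+ep,\mu)$. At this point $y$ has moved by $ew$, and no coordinate of $y$ or $z$ has moved by more than one. By (3), the first-order change is

$$e\langle\theta,w\rangle+e\sum_ap_a\langle\theta,a\rangle=e\sigma.$$

For the remainder we use $\cosh(\alpha+\beta)\le\exp(|\beta|)\cosh\alpha$ and $B\ge4$. Along the segment, the $j$th term of (2) has second derivative in $y_j$ at most

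$$\frac{2\cosh(2y_j/(BK_j))}{B^2K_j^2\mu_j}\le\frac{4\mu_j}{B^2K_j^2}.$$

By (3) and (4), the term of anchor $a$ has second derivative at most

$$\frac{2(1+|\sinh(z_a/B)|)}{B^2K_{\max}}\le\frac{4d(g,a)}{B^2}+\frac{2|\sigma|}B.$$

Together with (5) and $\sum_ap_a^2\le1$, these bounds give

$$\Delta P\le e\sigma+\frac{e^2}B|\sigma|+\frac{8h\varepsilon e^2}{B^2}=e\sigma+\frac{e^2}B(|\sigma|+\kappa).$$

**Step 3: the threshold.** We have $\sigma=\kappa(q_t-b)$. If $q_t>1$ then $e<0$, and if $q_t<0$ then $e>0$. Thus $e(q_t-\bar q_t)=-|e|\,|q_t-\bar q_t|$, which absorbs the term $e^2|q_t-\bar q_t|/B$. Moreover $|\bar q_t-b|\le2$, and both possible values of $e$ satisfy $e^2=v+(1-2\delta)e$. Therefore

$$\frac{\Delta P}\kappa\le e(\bar q_t-b)+\frac{3e^2}B=e(\bar q_t-(1-\delta))+\frac{3v}B.$$

For either value of $e$, we have $e(\bar q_t-(1-\delta))\le v$. So $\Delta P\le2\kappa v=m/T$. A phase starts with $P=m$, hence $P\le2m$ throughout. Finally, (2) gives $W\le2P$, and the AM–GM inequality gives $P\ge m$. ∎

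We record the consequence

$$W/\varepsilon\le16\,h\,\eta\,vT.\tag{6}$$

### B.2. Proof for Lemma B.2

After any minimization, (3) and $W\le4m$ give

$$\cosh\frac{y_i}{BK_i}\le4m,\qquad\left|\sinh\frac{z_a}B\right|\le K_{\max}\sum_j\frac{\mu_j}{K_j}\le4m\max_jr_j.$$

Hence $|y_i|\le3LBK_i$ and $|z_a|\le3LB$. Since $|A_i|\le K_i$, we get $|x_i|\le6LBK_i$. Every update of $x$ immediately follows a minimization and changes $x_i$ by at most one.

The shared rounds of phase $s'$ thus contribute at most $7LBs'r_i=28Ls'r_i/\eta$ to $|D_t(i)|$. Over all phases up to $s$, they contribute at most $56Lsr_i/\eta$.

For private rounds we use the argument of Gibbs & Candès (2021). A private threshold increases when it is negative and decreases when it is at least one, so it stays in $[-\eta,1+\eta]$. The errors of its rounds sum to $(q^g-(1-\delta))/\eta$, which has absolute value at most $2/\eta$.

At most $sL$ patterns have entered $\mathcal D$ through Step 1. At most $2sr_i$ patterns of group $i$ have entered as anchors. Private rounds therefore contribute at most $6Lsr_i/\eta$. ∎

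### B.3. Proof for Lemma B.3

Let $\mu$, $W$ and $d$ refer to the end of the phase, and choose $i$ with $|A_i|=K_i$. For an anchor $a$, let $K(a)$ be its level at the time it was added. The weights only increase, so two facts hold for the final weights.

- **(a)** $M_{K(a)}(a)\ge\varepsilon$.
- **(b)** If $a_j=1$ and $K_j=K(a)$, then the sum of $1/d(a,a')$ over the anchors $a'\in A_j$ added before $a$ is less than $1/\varepsilon$.

**Choosing the blocks.** Draw $K$ uniformly from the $h$ values of the $K_j$. Form $J_0$ by including each $j$ with $K_j=K$ independently, with probability $\min\{1,\mu_j/(\varepsilon K^2)\}$. Then draw $l$ uniformly from $[L]$, and form $J$ by keeping each element of $J_0$ independently with probability $2^{-l}$.

Call $a\in A_i$ *isolated* if $K(a)=K$ and $a$ lies in exactly one group of $J$. Let $X$ be the number of isolated anchors, and let $Y=\sum_{j\in J}K_j^2$.

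Condition on $K=K(a)$. By (a), with probability at least $1-\exp(-1)$, the anchor $a$ lies in some number $n\ge1$ of groups of $J_0$. The value $l=\lceil\log_2n\rceil+1$ belongs to $[L]$ and satisfies $n2^{-l}\in(1/4,1/2]$. For this $l$, exactly one of the $n$ groups is kept with probability at least $n2^{-l}(1-n2^{-l})\ge3/16$. It follows that

$$\mathbb EX\ge\frac{K_i}{9hL}.$$

Since $\sum_l2^{-l}\le1$, we also have $\mathbb EY\le W/(hL\varepsilon)$. Some outcome therefore satisfies

$$X-\frac{K_i\varepsilon}{18W}\,Y\ge\frac{K_i}{18hL}.$$

Fix this outcome. Then $X\ge K_i/(18hL)$. Because $X\le K_i$, we also get $Y\le18W/\varepsilon$. By (b), the sum of $1/d(a,a')$ over unordered pairs of isolated anchors in a common block is at most $X/\varepsilon$.

**Separating each block.** Let $\xi_1,\dots,\xi_m$ be independent standard Cauchy variables, and put $u_j=4\mu_j\xi_j/(\varepsilon K_j)$. Then $\langle u,a-a'\rangle$ is Cauchy with scale $4d(a,a')/\varepsilon$, so

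$$\mathbb P\big(|\langle u,a-a'\rangle|<1\big)\le\frac\varepsilon{2\pi\,d(a,a')}.$$

Call a pair of isolated anchors in a common block *close* if this event occurs. Each of the following events has probability at most $1/\pi$.

- There are more than $X/2$ close pairs. This follows from Markov's inequality.
- Some $|\xi_j|$ exceeds $2m$. This follows from a union bound.
- We have $\sum_j\mu_j|\xi_j|\mathbf 1\{|\xi_j|\le2m\}>W\ln(1+4m^2)$. Indeed, the left side has mean $W\ln(1+4m^2)/\pi$.

Since $3/\pi<1$, some outcome avoids all three events. For that outcome, $\sum_jK_j|u_j|\le8LW/\varepsilon$, because $\ln(1+4m^2)\le2L$.

Delete one member of each close pair, and let $A'$ consist of the remaining isolated anchors. Then $(A',J,u)$ is a comb with $|A'_i|\ge X/2\ge K_i/(36hL)$. Its cost with respect to $sr$ is at most $26LW/\varepsilon$. By (6), this is at most $416\,hL\,vT$. ∎

### B.4. Proofs for Corollary 3.3 and Proposition 3.4

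**Corollary 3.3.** Here $h=1$, every $K_j$ equals $s$, and all distances are at most $W/s$. Suppose phase $s$ is completed because $|A_j|=s$. Just before its last anchor $g$ was added,

$$s(s-1)/W\le H_j(g)<1/\varepsilon.$$

By (6), $s\le1+4\sqrt{\eta vT}$. When $\eta T\ge1$, Lemma B.2 gives $|D_T(i)|\le CL\sqrt{T/\eta}$. When $\eta T<1$, we have $|D_T(i)|\le T\le\sqrt{T/\eta}$.

For the second term, a phase that contains a shared round has $sL\le|\mathcal D|\le N$. By the estimates of Section B.2, shared rounds contribute at most $56N/\eta$ in total, and private rounds at most $2N/\eta$. ∎

**Proposition 3.4.** The number $-e_t$ is a subgradient of $\ell(\cdot,S_t)$ at $\bar q_t$. The excess loss is therefore at most

$$-\sum_te_t(\bar q_t-(1-\delta))+\langle w,D_T\rangle.$$

In each phase, $P$ starts at its minimum value $m$. By Lemma B.1, shared rounds contribute on average at most $3v/B\le\eta/2$ to the first term.

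For private rounds, let $\psi(q)=\int_{1-\delta}^q(\bar\alpha-(1-\delta))\,d\alpha$, where $\bar\alpha$ is $\alpha$ clipped to $[0,1]$. Then $\psi\ge0$, $\psi(1-\delta)=0$, and

$$\psi(q+\eta e_t)\le\psi(q)+\eta e_t(\bar q-(1-\delta))+\eta^2/2.$$

Summing along each private threshold shows that these rounds also contribute on average at most $\eta/2$. ∎

## C. Proof for Theorem 3.2

Take a comb $(A,J,u)$ that overloads $\rho$ and has cost $\tau=\tau(\rho)$. Note that $\tau\ge1$. Replace $A$ by an inclusion-minimal subset that still overloads $\rho$. Then $A=A_i$ and $|A|=16\rho_i$ for some $i$, while $|A_j|\le16\rho_j$ for all $j$. Let $j(a)\in J$ denote the block of $a$.

Call $x\in\mathbb R^m$ *safe* if $|x_j|\le\rho_j$ for all $j$. For safe $x$, define

$$F(x)=\min\Big\{\langle u,y\rangle+\sum_{j\in J}y_j^2\ :\ y=x-\sum_{a\in A}z_aa,\ \ |z_a|\le\tfrac1{16},\ \ y_i=0\Big\}.$$

The program is feasible because $|x_i|\le|A|/16$. Every feasible $y$ has $|y_j|\le2\rho_j$. Consequently,

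$$F(x)-F(0)\le4\tau\qquad\text{for all safe }x.\tag{7}$$

**The adversary's move.** Suppose the current error vector $x=D_t$ is safe, and let $(z,y)$ be optimal. There is a multiplier $\lambda$ for the constraint $y_i=0$ such that the numbers

$$\omega_a=\langle u,a\rangle+2y_{j(a)}+\lambda$$

satisfy $z_a=1/16$ when $\omega_a>0$, and $z_a=-1/16$ when $\omega_a<0$. If no $\omega_a$ vanishes, shift $\lambda$ until the first one does. This preserves both implications. Choose $a^*$ with $\omega_{a^*}=0$.

The adversary presents $a^*$ repeatedly, with arbitrary scores, until the sum $E$ of the errors in these rounds satisfies $|E|\ge1/4$. One of the two possible errors has absolute value at least $1/2$, and it ends the move at once. The other has absolute value at least $v$. So the move lasts at most $\lceil1/(4v)\rceil\le1/v$ rounds.

**Progress.** Suppose $x+Ea^*$ is safe, and let $z+p$ be feasible for it. The change $\Delta=Ea^*-\sum_ap_aa$ in $y$ has $\Delta_i=0$. The objective at $z+p$ therefore exceeds $F(x)$ by exactly

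$$E\omega_{a^*}-\sum_ap_a\omega_a+\sum_{j\in J}\Delta_j^2=\sum_a|p_a|\,|\omega_a|+\sum_{j\in J}\Delta_j^2.$$

Let $\beta$ be the sum of $|p_a|$ over the other members of the block of $a^*$. Each of them has $|\omega_a|=|\langle u,a-a^*\rangle|\ge1$. Since $|p_{a^*}|\le1/8$, we also have $|\Delta_{j(a^*)}|\ge1/8-\beta$. Hence

$$F(x+Ea^*)-F(x)\ge\beta+\max\{1/8-\beta,0\}^2\ge1/64.$$

By (7), at most $256\tau$ moves can be completed without leaving the safe set. A violation thus occurs within $257\tau$ moves, which take at most $257\tau/v\le T$ rounds. The argument holds for every realization of the learner's randomness. ∎

## D. Details for Section 4

### D.1. Proof for Corollary 4.1

Here $\lesssim$ and $\gtrsim$ hide constants that depend only on $k$. We show that $\tau(r)\gtrsim\Gamma(r)$ for every hierarchy, and that $\tau(r)\lesssim\Gamma(r)$ when the cells have enough children. Since $\Gamma(cr)\ge c^2\Gamma(r)$ for $c\ge1$, and $h\le k+1$, Theorems 3.1 and 3.2 then give the corollary. Patterns correspond to cells at depth $k$.

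**Lower bound on $\tau$.** Take an overloading comb of cost $\tau=\tau(r)$, assuming one exists. We may suppose it consists of $n=16r_i$ patterns inside one cell at depth $i$. Put $\lambda=2\tau/n$. Let the *price* of a cell be its contribution to the cost.

While some cell contains a positive number of patterns that is smaller than its price divided by $\lambda$, delete those patterns. Each cell is used at most once, so at most $\tau/\lambda=n/2$ patterns are deleted. Afterwards, the price of every occupied cell is at most $\lambda$ times its number of patterns.

Fix a cell at depth $l$ whose surviving patterns lie in one block. For $j\ge l$, let $n_j$ be the largest number of survivors in one of its subcells at depth $j$. An occupied subcell at depth $j$ has a coefficient in $u$ of absolute value at most $\lambda n_j/r_j$. Within a subcell at depth $j$, the values $\langle u,a\rangle$ thus lie in an interval of length $2\lambda\sum_{j'>j}n_{j'}/r_{j'}$. These values are $1$-separated, so

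$$n_j\le1+2\lambda\sum_{j'>j}\frac{n_{j'}}{r_{j'}}.$$

Downward induction gives

$$n_l\le\prod_{j>l}\Big(1+\frac{2\lambda}{r_j}\Big)=\sum_{I\subseteq\{l+1,\dots,k\}}\ \prod_{j\in I}\frac{2\lambda}{r_j}.\tag{8}$$

Consider the block of any survivor.

- If it has depth at most $i$, it contains all survivors. Apply (8) with $l=i$ and $n_i\ge8r_i$. For some nonempty $I\subseteq\{i+1,\dots,k\}$, we get $\lambda\gtrsim(r_i\prod_{j\in I}r_j)^{1/|I|}$.
- If it has depth $l>i$, its price is at least $r_l^2$, so $r_l^2\le\lambda n_l$. By (8), for some $I\subseteq\{l+1,\dots,k\}$, we get $\lambda\gtrsim(r_l^2\prod_{j\in I}r_j)^{1/(|I|+1)}$.

In both cases $\tau=8r_i\lambda\gtrsim\Gamma(r)$.

**Upper bound on $\tau$.** We use a mixed-radix construction. Below a given cell, select a subtree that branches into $b_1,\dots,b_p$ children at depths $l_1<\dots<l_p$, and nowhere else. At depth $l_j$, give each set of siblings the coefficients $0,1,\dots,b_j-1$, multiplied by $b_{j+1}\cdots b_p$. The $n=\prod_jb_j$ patterns receive distinct integer values. The linear part of the cost is at most $n\sum_jb_jr_{l_j}$.

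Take a chain $i_0<\dots<i_p$ that attains the minimum, and write $\Gamma(r)=r_{i_0}\lambda$. We claim that $\lambda\ge r_{i_j}$ for every $j\ge1$. This is immediate if $p=1$. If $p\ge2$ and $\lambda<r_{i_j}$, a shorter chain has a smaller value:

- if $j\ge2$, delete $i_j$;
- if $j=1$ and $r_{i_0}\le r_{i_1}$, delete $i_1$;
- if $j=1$ and $r_{i_0}>r_{i_1}$, delete $i_0$.

Suppose first that $r_{i_0}\le r_{i_1}$. Use one block at depth $i_0$, with branching $\lceil16\lambda/r_{i_j}\rceil$ at depth $i_j$ for $j\ge1$. Since $\prod_{j\ge1}(\lambda/r_{i_j})=r_{i_0}$, the number $n$ of patterns satisfies $16r_{i_0}\le n\lesssim r_{i_0}$. The cost is $\lesssim r_{i_0}^2+r_{i_0}\lambda\lesssim\Gamma(r)$.

Suppose next that $r_{i_0}>r_{i_1}$. Inside one cell at depth $i_0$, use $\lceil16r_{i_0}\lambda/r_{i_1}^2\rceil$ blocks at depth $i_1$. Give each block branching $\lceil\lambda/r_{i_j}\rceil$ at depth $i_j$ for $j\ge2$. Each block has between $r_{i_1}^2/\lambda$ and $2^pr_{i_1}^2/\lambda$ patterns, and costs $\lesssim r_{i_1}^2$. The comb therefore overloads $r$. Since $r_{i_1}^2\le r_{i_0}\lambda$, its cost is $\lesssim\Gamma(r)$.

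Both constructions use $\lesssim r_{i_0}$ patterns, so the assumed number of children suffices. ∎

### D.2. Proof for Corollary 4.2

An overloading comb has at least $16R$ patterns. If $J$ contains an index other than $1$, its cost is at least $R'^2\ge RR'$. Otherwise all its patterns lie in one block, and two of them have values that differ by at least $16R-1$. Then $\sum_{j\ne1}|u_j|\ge16R-1$, so the cost is again at least $RR'$.

For the upper bound, choose one pattern for each combination of the $\log_2(16R)$ groups. Give these groups the coefficients $1,2,4,\dots,8R$, and take $J=\{1\}$. This comb overloads $r$ and costs at most $R^2+16RR'\le17RR'$. ∎
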